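\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\ang}[1]{\langle #1\rangle}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem*{asmNK}{Assumption NK}
\newtheorem{exm}{Example}
\newtheorem{rmk}{Remark}

\title{Global optimality of KKT points in nonconvex semidefinite programming without monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nishioka and Kanno studied the minimization of $y\in\R$ subject to $A(x,y)\succeq0$ and $B(x)\succeq0$. They proved that every Karush--Kuhn--Tucker (KKT) point is globally optimal if $A$ and $B$ are concave in $x\in\R^m$ and $A$ is strictly increasing in $y$. We remove the monotonicity of $A$. Suppose that the slices of the feasible set at fixed $y$ are convex and nested, and that $A(\cdot,y)$ is concave on its own slice. Then every KKT point is globally optimal if the value function is continuous along segments. Without continuity, KKT points take at most $m$ nonoptimal values, and this bound is sharp. For closed feasible sets with locally bounded convex slices, nested or not, we give a necessary and sufficient condition for all KKT points of all admissible descriptions to be optimal. We also determine the worst case for generalized eigenvalue optimization with a singular mass matrix, and characterize smooth coercive pseudoconvex functions by semidefinite representations.
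\end{abstract}

\noindent\textbf{Keywords:} semidefinite programming; KKT conditions; quasiconvex optimization; pseudoconvex optimization. \textbf{MSC 2020:} 90C22, 90C26, 90C46.

\section{Introduction}

The KKT conditions imply global optimality under several generalizations of convexity \cite{AE,Man,Mar}. For nonlinear semidefinite programming (SDP), Nishioka and Kanno \cite[Theorem~4.1]{NK} gave a condition that is easy to check: the matrix constraint is concave in the design variable and strictly increasing in the objective variable. Their theorem grew out of the pseudoconvexity of the largest generalized eigenvalue of a definite pencil \cite{NTTK}. They asked for a wider class of problems, for a proof that their value function is pseudoconvex in the nonsmooth case, and for a characterization of pseudoconvex problems through nonconvex SDPs.

Strict monotonicity fails in natural models. The mass matrix of a truss becomes singular when bars vanish, and the eigenfrequency may then be discontinuous \cite{AK,NKsv}. Robust counterparts obtained from the S-lemma need not be monotone at all. Nonoptimal KKT points can appear once strict monotonicity is lost, and our aim is to determine exactly where. We obtain the following results.
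\begin{itemize}
\item If the slices of the feasible set are nested, a KKT point can be nonoptimal only when all better points lie in the relative boundary of its slice. This never happens for a continuous value function, and it happens at no more than $m$ levels in general (Theorem~\ref{thm:main}). The theorem of \cite{NK} is a special case.
\item Without nestedness, every KKT point satisfies an affine separation condition (Theorem~\ref{thm:free}). For closed feasible sets with locally bounded slices, both criteria are exact (Theorem~\ref{thm:conv}).
\item For a pencil $yM(x)+K(x)$ with $M(x)\succeq0$, the largest possible number of nonoptimal KKT values is the length of the longest chain of kernels of $M$. It is zero precisely when $M$ has constant rank (Theorem~\ref{thm:pencil}).
\item For $C^1$ data, the possibly nonsmooth value function of \cite{NK} is pseudoconvex, with no constraint qualification. Conversely, every $C^1$ pseudoconvex function with bounded sublevel sets is such a value function (Theorems~\ref{thm:pseudo} and~\ref{thm:rep}).
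\end{itemize}

Several earlier ideas are related to these results. Kemeny, Morgenstern and Thompson \cite{KMT} bounded the number of equilibrium expansion factors of the von Neumann growth model by the number of goods and by the number of processes; see \cite{MR} for convex technologies. Their equilibria are essentially the KKT points of a diagonal bilinear instance of our problem, so our counting bounds are nonlinear semidefinite counterparts of theirs. Reading a face off a multiplier is the idea of facial reduction \cite{BW}. Lasserre \cite{Las} studied the KKT conditions across different descriptions of a convex feasible set. Zang and Avriel \cite{ZA} related global optimality of local minima to lower semicontinuity of the sublevel sets.

We state the assumptions in Section~\ref{sec:prob} and describe two applications in Section~\ref{sec:app}. The theorems on KKT points are proved in Section~\ref{sec:glob} and those on pseudoconvexity in Section~\ref{sec:rel}. Section~\ref{sec:conc} contains closing remarks.

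\subsection*{Notation and definitions}

\begin{itemize}
\item The space $\Sym^n$ of symmetric matrices carries the Loewner order $\succeq$ and the inner product $\ang{X,Y}=\operatorname{tr}(XY)$. For $X,Y\succeq0$ we have $\ang{X,Y}\ge0$, with equality exactly when $\im Y\subseteq\ker X$.
\item For a convex set $S$, $\ri S$ is its relative interior and $\dim S$ is the dimension of its affine hull.
\item We write $\partial_y$ for the partial derivative in $y$, and $t_+=\max\{t,0\}$.
\end{itemize}

\begin{dfn}[matrix concavity on a set]
A map $X$ with values in $\Sym^n$ is concave on a convex set $S$ if $X((1-t)x+tx')\succeq(1-t)X(x)+tX(x')$ for all $x,x'\in S$ and $t\in[0,1]$.
\end{dfn}

In that case $\ang{X(\cdot),Z}$ is concave on $S$ for each $Z\succeq0$.

\section{Problem setting}\label{sec:prob}

Given $A:\R^m\times\R\to\Sym^n$ and $B:\R^m\to\Sym^{n'}$, we study
\begin{equation}\label{P}\tag{P}
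\underset{x\in\R^m,\ y\in\R}{\text{minimize}}\quad y\qquad\text{subject to}\quad A(x,y)\succeq0,\quad B(x)\succeq0.
\end{equation}
Let $\Omega$ be the feasible set and $C=\{x\mid B(x)\succeq0\}$. We call $(A,B)$ a \emph{description} of $\Omega$. The \emph{slices} and the \emph{value function} are given by
\[
F_y=\{x\mid(x,y)\in\Omega\},\qquad F_{<y}=\bigcup_{y'<y}F_{y'},\qquad \varphi(x)=\inf\{y\mid x\in F_y\}\in[-\infty,\infty].
\]
Thus $F_{<y}=\{x\mid\varphi(x)<y\}$. A level $y$ is \emph{nonoptimal} if $F_y$ and $F_{<y}$ are both nonempty.

The hypothesis of \cite{NK} is the following.

\begin{asmNK}
The map $B$, and the map $A(\cdot,y)$ for each feasible $y$, are differentiable and concave on $\R^m$. For each feasible $x$, the map $A(x,\cdot)$ is differentiable and $A(x,y')\succ A(x,y)$ whenever $y'>y$.
\end{asmNK}

Our main theorem uses a weaker one.

\begin{asm}\label{asm:nested}\
\begin{enumerate}
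\item[(a)] For every $y$, the slice $F_y$ is convex and $A(\cdot,y)$ is concave on $F_y$.
\item[(b)] The slices are nested: $F_y\subseteq F_{y'}$ whenever $y<y'$.
\item[(c)] For every $(x,y)\in\Omega$, the maps $B$ and $A(\cdot,y)$ are differentiable at $x$, and $A(x,\cdot)$ is differentiable at $y$.
\end{enumerate}
\end{asm}

Assumption NK implies Assumption~\ref{asm:nested}. The latter does not compare the matrices $A(x,y)$ and $A(x,y')$. It also requires no concavity of $B$, and no concavity of $A$ outside $\Omega$. If $A$ is $C^1$ and concave in $x$ on all of $C$, we can dispense with (b) as well.

\begin{asm}\label{asm:free}
The map $A$ is $C^1$, the map $B$ is differentiable, the set $C$ is convex, and $A(\cdot,y)$ is concave on $C$ for every $y\in\R$.
\end{asm}

Our criteria use two notions that depend only on $\Omega$.

\begin{dfn}[jump level]
Suppose the slices are convex and nested. A number $y$ is a \emph{jump level} if $F_{<y}\ne\emptyset$ and $F_{<y}\cap\ri F_y=\emptyset$.
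\end{dfn}

\begin{dfn}[separated point]
Let $L^-(y)$ be the set of limits of sequences $x_k\in F_{y_k}$ with $y_k\to y$ and $y_k<y$. Define $L^+(y)$ in the same way with $y_k>y$. A point $(x^*,y^*)\in\Omega$ is \emph{separated} if some affine function $h:\R^m\to\R$ satisfies
\begin{equation}\label{sep}
h(x^*)=1,\qquad h\le0\ \text{ on }L^-(y^*),\qquad h\ge0\ \text{ on }L^+(y^*).
\end{equation}
\end{dfn}

\section{Applications}\label{sec:app}

Assumption NK fails in general for both models below. The conclusions stated here follow from the theorems of Section~\ref{sec:glob}.

\subsection{Eigenfrequency optimization with vanishing bars}

Consider a truss with cross-sectional areas $x\in\R^m$, stiffness matrix $K(x)=\sum_jx_jK_j$ and mass matrix $M(x)=M_0+\sum_jx_jM_j$, where $K_j,M_j,M_0\succeq0$. Maximizing its squared fundamental frequency $-y$ under a volume bound is Problem \eqref{P} with
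\[
A(x,y)=yM(x)+K(x),\qquad B(x)=\diag(x_1,\dots,x_m,V_0-l^\top x).
\]
A positive lower bound on the areas is imposed in \cite{NK}. Here bars may vanish.

Let $(x^*,y^*)$ be a KKT point, with multiplier $Z^*$ for $A$ and $\nu$ for the volume bound. By Theorem~\ref{thm:main}(i), every strictly better design satisfies $\ang{M(x),Z^*}=0$. Such a design therefore omits all bars with $\ang{M_j,Z^*}>0$, and none exists if $\ang{M_0,Z^*}>0$. Taking the inner product of the stationarity equation with $x^*$ and using complementarity gives
\[
-y^*\ang{M_0,Z^*}=\nu V_0.
\]
Hence every KKT point with $\nu>0$ is globally optimal.

Suppose, as for the usual mass matrices, that $\ker M(x)$ is spanned by the coordinates of the free nodes with no nonstructural mass and no incident bar of positive area. Then, by Theorem~\ref{thm:pencil}, the number of nonoptimal KKT values is at most the number of free nodes without nonstructural mass.

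\subsection{Robust fractional programming with quadratic uncertainty}

Let $U,V:\R^m\to\Sym^{d+1}$ be affine, and let $\mathcal X$ be a convex set given by a differentiable matrix inequality. Writing $\hat q=(q,1)$, consider
\[
\underset{x\in\mathcal X}{\text{minimize}}\ \max_{\|q\|\le1}\frac{\hat q^\top U(x)\hat q}{\hat q^\top V(x)\hat q},
\]
where the denominator is positive for $x\in\mathcal X$ and $\|q\|\le1$. Put $J=\diag(-I,1)$. The S-lemma \cite{PT} says that $\hat q^\top X\hat q\ge0$ for all $\|q\|\le1$ if and only if $X\succeq\tau J$ for some $\tau\ge0$. We thus obtain Problem \eqref{P} with
\[
A((x,\tau),y)=yV(x)-U(x)-\tau J,\qquad C=\mathcal X\times[0,\infty).
\]
Since $V(x)$ may be indefinite, the slices need not be nested. Assumption~\ref{asm:free} holds, however.

Let $((x,\tau),y)$ be feasible and $y'>y$. The S-lemma applied to $V(x)-\varepsilon I$ for small $\varepsilon>0$ gives $\tau'\ge0$ with $V(x)\succ\tau'J$. Then $A((x,\tau+(y'-y)\tau'),y')\succ0$. By Theorem~\ref{thm:free}, every KKT point is globally optimal.

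\section{Global optimality of KKT points}\label{sec:glob}

A point $(x^*,y^*)\in\Omega$ is a \emph{KKT point} if there are $Z^*\succeq0$ and $W^*\succeq0$ such that the functions
\[
g(x,y)=\ang{A(x,y),Z^*},\qquad b(x)=\ang{B(x),W^*}
\]
satisfy
\begin{subequations}\label{kkt}
\begin{align}
&\nabla_xg(x^*,y^*)+\nabla b(x^*)=0,\label{kkt1}\\
&\partial_yg(x^*,y^*)=1,\label{kkt2}\\
&g(x^*,y^*)=0,\qquad b(x^*)=0.\label{kkt3}
\end{align}
\end{subequations}
We then call $y^*$ a \emph{KKT value}. It is \emph{spurious} if it is a nonoptimal level.

The first step of the next proof is the concavity inequality of \cite{NK}. Strict monotonicity is then replaced by an analysis of $\partial_yg$ on the whole slice.

\begin{thm}\label{thm:main}
Let Assumption~\ref{asm:nested} hold.
\begin{enumerate}
\item[(i)] For a KKT point $(x^*,y^*)$ with multiplier $Z^*$, the function $h(x)=\ang{\partial_yA(x,y^*),Z^*}$ is nonnegative and concave on $F_{y^*}$, equals $1$ at $x^*$, and vanishes on $F_{<y^*}$. Every spurious KKT value is a jump level.
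\item[(ii)] If $\varphi$ is upper semicontinuous on each line segment in $\{x\mid\varphi(x)<\infty\}$, then every KKT point is globally optimal.
\item[(iii)] There are at most $m$ jump levels, and hence at most $m$ spurious KKT values.
\item[(iv)] Suppose that, whenever $x\in F_y$ and $y'>y$, the matrix $A(x,y')-A(x,y)$ is positive semidefinite with kernel of dimension at most $k$. Then there are at most $\min\{m,k\}$ spurious KKT values.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $x\in F_{y^*}$. The segment from $x^*$ to $x$ lies in $F_{y^*}\subseteq C$, so $b\ge0$ on it. As $b(x^*)=0$, we get $\ang{\nabla b(x^*),x-x^*}\ge0$. Concavity, \eqref{kkt1} and \eqref{kkt3} give
\begin{equation}\label{basic}
g(x,y^*)\le g(x^*,y^*)+\ang{\nabla_xg(x^*,y^*),x-x^*}\le0.
\end{equation}
Since $g\ge0$ on $\Omega$, it follows that
\begin{equation}\label{zero}
g(\cdot,y^*)=0\quad\text{on }F_{y^*}.
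\end{equation}
Consequently,
\[
h(x)=\lim_{s\downarrow0}\frac{g(x,y^*+s)}{s}\qquad(x\in F_{y^*}).
\]
Each quotient is nonnegative and concave on $F_{y^*+s}\supseteq F_{y^*}$. So $h$ is nonnegative and concave on $F_{y^*}$, and $h(x^*)=1$ by \eqref{kkt2}.

If $x\in F_{<y^*}$, then nestedness gives $(x,y)\in\Omega$ for all $y$ in a two-sided neighborhood of $y^*$. The function $g(x,\cdot)$ is nonnegative there and vanishes at $y^*$ by \eqref{zero}. Its derivative $h(x)$ is therefore zero.

If $x\in\ri F_{y^*}$, then $x=(1-t)x'+tx^*$ for some $x'\in F_{y^*}$ and $t\in(0,1)$. Hence $h(x)\ge t>0$. Thus $F_{<y^*}\cap\ri F_{y^*}=\emptyset$, and $y^*$ is a jump level if it is spurious.

(ii) Suppose $y$ is a jump level. Choose $\bar x\in F_{<y}$ and $x\in\ri F_y$. For $t\in(0,1]$ the point $x_t=(1-t)\bar x+tx$ lies in $\ri F_y$ \cite[Theorem~6.1]{Roc}. Hence $\varphi(x_t)=y>\varphi(\bar x)$, which contradicts upper semicontinuity at $t=0$. So there is no jump level, and (i) applies.

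(iii) Let $y$ be a jump level. The set $F_{<y}$ is a nonempty convex subset of $F_y$. If the two sets had the same dimension, they would have the same affine hull, and $\emptyset\ne\ri F_{<y}\subseteq\ri F_y$. Hence $\dim F_{<y}<\dim F_y$. For jump levels $y_1<\dots<y_r$ we obtain
\[
0\le\dim F_{<y_1}<\dim F_{y_1}\le\dim F_{<y_2}<\dots<\dim F_{y_r}\le m,
\]
so $r\le m$.

(iv) For $F_y\ne\emptyset$, put $N(y)=\bigcap_{x\in F_y}\ker A(x,y)$. Let $y'>y$, $x\in F_y$ and $v\in N(y')$. The matrix $A(x,y')$ annihilates $v$ and is the sum of the positive semidefinite matrices $A(x,y)$ and $A(x,y')-A(x,y)$. Both summands therefore annihilate $v$. This shows that
\[
N(y')\subseteq N(y),\qquad\dim N(y')\le k.
\]
At a KKT point, \eqref{kkt2} and \eqref{zero} give $\{0\}\ne\im Z^*\subseteq N(y^*)$. The function $g(x^*,\cdot)$ is nondecreasing on $[y^*,\infty)$, with value $0$ and derivative $1$ at $y^*$. So for $y>y^*$ we have $g(x^*,y)>0$, and thus $\im Z^*\not\subseteq N(y)$. Spurious KKT values $y_1<\dots<y_r$ therefore satisfy
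\[
k\ge\dim N(y_1)>\dots>\dim N(y_r)\ge1.
\]
Together with (iii), this gives $r\le\min\{m,k\}$.
\end{proof}

Under Assumption NK, part (iv) applies with $k=0$ and gives \cite[Theorem~4.1]{NK}. The bounds in (iii) and (iv) are attained.

\begin{exm}
Let $k\le m$, $C=[0,1]^m$ and
\[
A(x,y)=\diag\bigl(y,(y-1)x_1,\dots,(y-k)x_k\bigr).
\]
The hypothesis of (iv) holds and the optimal value is $0$. For $j=1,\dots,k$, the point $(e_j,j)$ is a KKT point with $Z^*=e_{j+1}e_{j+1}^\top$ and $W^*=0$, where $e_j$ denotes a coordinate vector.
\end{exm}

\begin{rmk}
Each part of Assumption~\ref{asm:nested} is needed, even for $m=n=1$ and $B=0$. For $A=y-x^3$ the slices are convex and nested and $\varphi$ is continuous, yet $0$ is a spurious KKT value. For $A=\sin y$ only (b) fails, and there are infinitely many spurious values. Finally,
\[
A(x,y)=-\sum_{j=1}^N(j-y)_+(x-j+1)_+^2
\]
satisfies (a) and (b) and has no jump level. All $N$ nonoptimal points $(j,j)$ satisfy \eqref{kkt} if $\partial_y$ is read as the left derivative.
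\end{rmk}

We now drop nestedness.

\begin{thm}\label{thm:free}
Under Assumption~\ref{asm:free}, every KKT point is separated. Hence every KKT point is globally optimal if $L^-(y)=F_y$ at each nonoptimal level $y$. This equality holds whenever $A(x^\circ,y)\succ0$ for some $x^\circ\in C$.
\end{thm}

\begin{proof}
The slices are convex and $\Omega$ is closed, so $L^\pm(y)\subseteq F_y$. Let $(x^*,y^*)$ be a KKT point. The derivation of \eqref{basic} now applies to every $x\in C$. Thus $g(\cdot,y^*)\le0$ on $C$, and \eqref{zero} holds.

On $F_{y^*}$, the function $\partial_yg(\cdot,y^*)$ is the limit of $g(\cdot,y^*+s)/s$ as $s\to0$. These quotients are concave for $s>0$ and convex for $s<0$. The limit is both concave and convex, so it agrees on $F_{y^*}$ with an affine function $h:\R^m\to\R$. By \eqref{kkt2}, $h(x^*)=1$.

Let $x_k\in F_{y_k}$ with $(x_k,y_k)\to(x,y^*)$. By the mean value theorem, some $\theta_k$ between $y_k$ and $y^*$ satisfies
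\[
0\le g(x_k,y_k)-g(x_k,y^*)=(y_k-y^*)\,\partial_yg(x_k,\theta_k).
\]
In the limit we obtain $h(x)\le0$ if all $y_k<y^*$, and $h(x)\ge0$ if all $y_k>y^*$. This proves \eqref{sep}. In particular $x^*\notin L^-(y^*)$, which gives the second assertion.

For the last assertion, let $x\in F_y$ and $t\in(0,1]$. The point $x_t=(1-t)x+tx^\circ$ lies in $C$ and satisfies $A(x_t,y)\succ0$. So $x_t\in F_{y'}$ for some $y'\in(y-t,y)$. Letting $t\downarrow0$ gives $x\in L^-(y)$.
\end{proof}

Both criteria have a converse.

\begin{thm}\label{thm:conv}
Let $\Omega\subseteq\R^m\times\R$ be a closed set with convex slices such that $\Omega\cap(\R^m\times[-T,T])$ is bounded for every $T$. Given finitely many separated points of $\Omega$, there is a description of $\Omega$ in which all of them are KKT points, $B=0$, and $A$ is diagonal, $C^1$ and concave in $x$ on $\R^m$. Consequently:
\begin{enumerate}
\item[(i)] All KKT points of all descriptions satisfying Assumption~\ref{asm:free} are globally optimal if and only if every separated point is globally optimal.
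\item[(ii)] If the slices are nested, then all KKT points of all descriptions satisfying Assumption~\ref{asm:nested} are globally optimal if and only if there is no jump level.
\end{enumerate}
\end{thm}

\begin{proof}
We first describe $\Omega$ by one scalar inequality, adapting the standard construction of a smooth function with a prescribed zero set. Let $(x_0,y_0)\notin\Omega$. Since $F_{y_0}$ is compact and convex, some affine $\ell$ satisfies $\ell(x_0)>0$ and $\ell<0$ on $F_{y_0}$; if the slice is empty, take $\ell=1$. By compactness, $\ell<0$ on $F_y$ for all $y$ in an open interval $I\ni y_0$. Hence the complement of $\Omega$ is a countable union of open sets $\{\ell_i>0\}\times I_i$.

Choose smooth functions $\chi_i\ge0$ that are positive exactly on $I_i$, and set
\[
a_0(x,y)=-\sum_{i\ge1}\varepsilon_i\,\chi_i(y)\,\ell_i(x)_+^2.
\]
Here $\varepsilon_i>0$ is so small that the $i$th term and its gradient are bounded by $2^{-i}$ on the ball of radius $i$ about the origin. Then $a_0$ is $C^1$ and concave in $x$, and $\{a_0\ge0\}=\Omega$.

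Next let $(x^*,y^*)$ be separated, with $h$ as in \eqref{sep}. For $u>0$ put
\[
\eta(u)=\sup\bigl\{\bigl(-\sign(y-y^*)\,h(x)\bigr)_+\bigm|(x,y)\in\Omega,\ 0<|y-y^*|\le u\bigr\},
\]
with $\sup\emptyset=0$. The function $\eta$ is finite and nondecreasing. It tends to $0$ as $u\downarrow0$, since otherwise compactness would give a point of $L^-(y^*)$ or $L^+(y^*)$ violating \eqref{sep}. Define
\[
\bar\eta(u)=\frac1u\int_u^{2u}\eta(t)\,dt,\qquad\zeta(s)=\int_{|s|}^{2|s|}\bar\eta(u)\,du.
\]
The function $\bar\eta$ is continuous, and $\eta(u)\le\bar\eta(u)\le\eta(2u)$. Therefore $\zeta$ is $C^1$, $\zeta(0)=\zeta'(0)=0$, and $\zeta(s)\ge|s|\,\eta(|s|)$ for $s\ne0$. It follows that
\[
a(x,y)=(y-y^*)h(x)+\zeta(y-y^*)
\]
is $C^1$, affine in $x$, and nonnegative on $\Omega$. At $(x^*,y^*)$ it satisfies $a=0$, $\nabla_xa=0$ and $\partial_ya=1$.

Let $A$ be the diagonal matrix whose entries are $a_0$ and one such function $a$ for each given point. It describes $\Omega$. Each given point satisfies \eqref{kkt} with $W^*=0$ and with $Z^*$ selecting its own entry. This proves the first assertion, and (i) follows with Theorem~\ref{thm:free}.

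In (ii), sufficiency is Theorem~\ref{thm:main}(i). Conversely, let $y$ be a jump level. The nonempty convex sets $F_{<y}\subseteq F_y$ have disjoint relative interiors, so they can be properly separated \cite[Theorem~11.3]{Roc}. That is, some affine $h$ is nonpositive on $F_{<y}$, and is nonnegative but not identically zero on $F_y$. Scale it so that $h(x^*)=1$ for some $x^*\in F_y$. Since $L^-(y)$ lies in the closure of $F_{<y}$ and $L^+(y)\subseteq F_y$, the point $(x^*,y)$ is separated. The description constructed above satisfies Assumption~\ref{asm:nested} and has the spurious KKT value $y$.
\end{proof}

For generalized eigenvalue problems, the worst case can be read off the mass matrix.

\begin{thm}\label{thm:pencil}
Let $B$ be differentiable with $C$ nonempty and convex. Let $M:\R^m\to\Sym^n$ be affine with $M(x)\succeq0$ on $C$. Let $r$ be the largest integer for which there are $x_0,\dots,x_r\in C$ with
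\begin{equation}\label{chain}
\ker M(x_0)\supsetneq\ker M(x_1)\supsetneq\dots\supsetneq\ker M(x_r).
\end{equation}
For every differentiable $K$ that is concave on $C$, Problem \eqref{P} with $A(x,y)=yM(x)+K(x)$ has at most $r$ spurious KKT values. For some affine $K$ it has exactly $r$. In particular, all KKT points are globally optimal for all such $K$ if and only if $M$ has constant rank on $C$.
\end{thm}

\begin{proof}
Assumption~\ref{asm:nested} holds. Let $(z_j,y_j)$, $j=1,\dots,s$, be KKT points with spurious values $y_1<\dots<y_s$ and multipliers $Z_j$, and let $z_0\in F_{<y_1}$. By Theorem~\ref{thm:main}(i), $\ang{M(z_i),Z_j}$ equals $0$ for $i<j$ and $1$ for $i=j$. Hence the subspaces
\[
\bigcap_{i\le j}\ker M(z_i)=\ker M\Bigl(\frac{z_0+\dots+z_j}{j+1}\Bigr),\qquad j=0,\dots,s,
\]
decrease strictly. Thus $s\le r$.

For the lower bound, take a chain \eqref{chain}. For $j=1,\dots,r$ choose a unit vector $v_j\in\ker M(x_{j-1})$ orthogonal to $\ker M(x_j)$. These vectors are orthonormal. The affine functions $\ell_j(x)=v_j^\top M(x)v_j$ are nonnegative on $C$, with $\ell_j(x_i)=0$ for $i<j$ and $\ell_j(x_j)>0$. So $x_0,\dots,x_r$ are affinely independent, and there is an affine map $R:\R^m\to\Sym^n$ with $R(x_i)=iM(x_i)$ for all $i$. Set
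\[
K(x)=-R(x)+\sum_{j=1}^r\bigl(v_j^\top R(x)v_j-j\,\ell_j(x)\bigr)v_jv_j^\top.
\]
Then
\[
A(x_i,i)=\sum_{j=1}^r(i-j)\,\ell_j(x_i)\,v_jv_j^\top\succeq0,\qquad v_j^\top A(x,y)v_j=(y-j)\,\ell_j(x).
\]
The first formula shows that $(x_i,i)$ is feasible for $i=0,\dots,r$. The second shows that $(x_j,j)$ is a KKT point for $j\ge1$, with $Z^*=v_jv_j^\top/\ell_j(x_j)$ and $W^*=0$. The values $1,\dots,r$ are spurious because $(x_0,0)$ is feasible.

Finally, constant rank implies $r=0$. If the rank is not constant, two points of $C$ have different kernels. The kernel at their midpoint is the intersection of the two, so $r\ge1$.
\end{proof}

\section{Relation to pseudoconvexity}\label{sec:rel}

Quasiconvex functions can be represented by nested families of convex inequalities \cite[Section~3.4.5]{BV}. Theorem~\ref{thm:conv}, applied to an epigraph, gives a $C^1$ version of this fact. Every lower semicontinuous quasiconvex function with bounded sublevel sets is the value function of $C^1$ data satisfying Assumption~\ref{asm:nested}. We now show that Assumption NK corresponds to the smaller class of pseudoconvex functions.

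Recall the following notions from \cite[Section~2.4]{Cla}. A vector $d$ is Clarke tangent to $\Omega$ at $w$ if, for all $w_k\to w$ in $\Omega$ and $t_k\downarrow0$, there are $d_k\to d$ with $w_k+t_kd_k\in\Omega$. When $\Omega$ is the epigraph of $\varphi$ and $\varphi(x)$ is finite, the Clarke subdifferential $\partial\varphi(x)$ consists of those $\xi$ with $\ang{(\xi,-1),d}\le0$ for all $d$ that are Clarke tangent at $(x,\varphi(x))$.

\begin{dfn}[pseudoconvex function, cf.~\cite{Man,PQ}]
The function $\varphi$ is pseudoconvex if $\varphi(x')<\varphi(x)<\infty$ implies $\ang{\xi,x'-x}<0$ for every $\xi\in\partial\varphi(x)$.
\end{dfn}

For a $C^1$ function we have $\partial\varphi(x)=\{\nabla\varphi(x)\}$. This is then the classical notion, which implies quasiconvexity \cite{Man}.

\begin{thm}\label{thm:pseudo}
Let Assumption~\ref{asm:nested} hold, let $A$ be $C^1$ and let $B$ be continuous. Suppose that $A(x,y)\succ0$ whenever $x\in F_{<y}$. Then $\varphi$ is pseudoconvex. In particular, this holds for $C^1$ data satisfying Assumption NK.
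\end{thm}

\begin{proof}
The set $\Omega$ is closed and has nested slices, so it is the epigraph of $\varphi$. Let $\varphi(x')<y:=\varphi(x)<\infty$. Choose $\mu>0$ with $A(x',y)\succeq2\mu I$. Let $\Lambda>0$ bound the spectral norm of $\partial_yA$ near $(x,y)$, and put $c=\mu/\Lambda$.

Let $(x_k,y_k)\to(x,y)$ in $\Omega$ and $t_k\downarrow0$, and put $z_k=x_k+t_k(x'-x_k)$. For large $k$ we have $A(x',y_k)\succeq\mu I$, so both $x_k$ and $x'$ lie in $F_{y_k}$. Assumption~\ref{asm:nested}(a) gives $z_k\in F_{y_k}\subseteq C$ and $A(z_k,y_k)\succeq t_k\mu I$. Hence, for large $k$,
\[
A(z_k,y_k-ct_k)\succeq(t_k\mu-\Lambda ct_k)I=0.
\]
Thus $(x_k,y_k)+t_k(x'-x_k,-c)\in\Omega$, and $(x'-x,-c)$ is Clarke tangent to $\Omega$ at $(x,y)$. Every $\xi\in\partial\varphi(x)$ therefore satisfies $\ang{\xi,x'-x}\le-c<0$.
\end{proof}

\begin{thm}\label{thm:rep}
Let $f:\R^m\to\R$ be $C^1$ with bounded sublevel sets. Then $f$ is pseudoconvex if and only if it is the value function of $C^1$ data satisfying Assumption NK. One can take $n=1$ and $B=0$.
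\end{thm}

\begin{proof}
One direction is Theorem~\ref{thm:pseudo}. For the other, let $f$ be pseudoconvex, and translate so that $\min f=f(0)=0$. The sets $S_t=\{x\mid f(x)\le t_+\}$ are compact and convex. By pseudoconvexity, $p(z):=\ang{\nabla f(z),z}$ is positive whenever $f(z)>0$.

\emph{Step 1: two convex functions.} For $y>0$, let $\gamma(\cdot,y)$ be the gauge of $S_y$, and put $q=\gamma^2$. Along each ray from $0$, the function $f$ is unbounded and has positive derivative wherever it is positive. So for $x\ne0$, the number $\gamma=\gamma(x,y)$ is the unique positive solution of $f(x/\gamma)=y$. By the implicit function theorem, $\gamma$ is $C^1$ for $x\ne0$, and
\begin{equation}\label{gauge}
\partial_y\log\gamma=-1/p(x/\gamma).
\end{equation}
The function $q$ is convex and positively homogeneous of degree two in $x$. By homogeneity it is $C^1$ on all of $\R^m\times(0,\infty)$.

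For $y\in\R$, define
\[
G(x,y)=\int_y^\infty(t-y)e^{-t}\dist(x,S_t)^2\,dt.
\]
The squared distance is convex and $C^1$ in $x$. It is at most $\|x\|^2$, and its gradient has norm at most $2\|x\|$. Hence $G$ is $C^1$ and convex in $x$. It vanishes when $x\in S_y$, and
\[
H(x,y):=-\partial_yG(x,y)=\int_y^\infty e^{-t}\dist(x,S_t)^2\,dt\ge0.
\]

\emph{Step 2: definition of $A$.} Choose a continuous function $\delta:(0,\infty)\to(0,1)$ such that, with $\delta=\delta(y)$:
\begin{itemize}
\item $\delta\le e^{-y-1}$, and $S_y$ contains the ball of radius $\delta$ about $0$;
\item $\delta\le p(z)\le1/\delta$ whenever $y\le f(z)\le y+1$;
\item $q+\|\nabla_xq\|+|\partial_yq|\le1/\delta$ at $(x,y)$ whenever $\|x\|\le1$.
\end{itemize}
Such a function exists because every sufficiently small constant works on a given compact subinterval. Define $\sigma$ by $\sigma(0)=0$ and
\[
\sigma'(y)=\frac y5\min_{y\le t\le1}\delta(t)^2\quad(0<y\le1),\qquad\sigma'(y)=\frac{\delta(y)^2}5\quad(y\ge1).
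\]
Then $\sigma'$ is continuous and $0<\sigma'\le\delta^2/5$. Since $\sigma'$ is nondecreasing on $(0,1]$, we have $\sigma(y)\le y\,\delta(y)$ there. Set
\[
A(x,y)=\begin{cases}\sigma(y)^3\bigl(1-q(x,y)\bigr)-G(x,y),&y>0,\\ -y^2-G(x,y),&y\le0.\end{cases}
\]
As $y\downarrow0$, the function $\sigma^3(1-q)$ and its first derivatives are $O(y^2)$, uniformly for bounded $x$. So $A$ is $C^1$. It is concave in $x$, and $A(x,f(x))=0$ for all $x$. It remains to prove that $\partial_yA>0$ for $y\ne0$, since then $A(x,\cdot)$ is strictly increasing and $\varphi=f$.

\emph{Step 3: monotonicity.} For $y<0$ we have $\partial_yA=-2y+H>0$. Let $y>0$ and $\delta=\delta(y)$. By \eqref{gauge}, $-\partial_yq\ge2\delta q$, so
\begin{equation}\label{mono}
\partial_yA\ge3\sigma^2\sigma'(1-q)+2\delta\sigma^3q+H.
\end{equation}
This is positive if $q\le1$.

Suppose $q>1$. Write $\gamma=\gamma(x,y)$ and $u=1-1/\gamma\in(0,1)$, so that $q-1\le2qu$. For $y\le t\le y+\delta u/2$, equation \eqref{gauge} gives
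\[
\gamma(x,t)\ge\gamma e^{-u/2}\ge\gamma(1-u/2)=1+\gamma u/2.
\]
The gauge of $S_t\supseteq S_y$ is $(1/\delta)$-Lipschitz, so $\dist(x,S_t)\ge\delta\gamma u/2$ for these $t$. Also $e^{-t}\ge\delta$. Integrating over this interval gives $H\ge\delta^4qu^3/8$. By \eqref{mono} and the arithmetic--geometric mean inequality,
\[
\partial_yA\ge q\Bigl(\delta\sigma^3+\delta\sigma^3+\frac{\delta^4u^3}8-6\sigma^2\sigma'u\Bigr)\ge q\sigma^2u\Bigl(\frac32\delta^2-6\sigma'\Bigr)>0.\qedhere
\]
\end{proof}

For instance, $3x^4+4x^3$ is quasiconvex but not pseudoconvex. It is the value function of $C^1$ data covered by Theorem~\ref{thm:main}(ii), but not of any $C^1$ data satisfying Assumption NK.

\section{Conclusion}\label{sec:conc}

Global optimality of KKT points in Problem \eqref{P} does not depend on monotonicity of the matrix constraint. Under Assumption~\ref{asm:nested} it can fail only at jump levels, of which there are at most $m$. Under Assumption~\ref{asm:free} it can fail only at separated points. For closed feasible sets with locally bounded slices, each such failure occurs in some description.

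These theorems concern sufficiency of the KKT conditions. As in \cite{NK}, the existence of multipliers at a minimizer is a separate question, and the descriptions built in Theorems~\ref{thm:conv} and~\ref{thm:rep} need not satisfy a constraint qualification. We have not addressed the characterization of invex problems, which is also proposed in \cite{NK}.

\end{document}
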